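# Sparse Tables Are Nearly Optimal Approximating Representations for Functions of Few Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximating representation is a summary of a dataset from which the supports of all functions in a given class can be estimated. The paper determines how small such a summary can be for every class of bounded functions that each depend on at most $k$ attributes, where $k$ is fixed and the error is additive. If some scheme represents all datasets in $S$ bits, then each dataset can be represented by about $S$ of its own cells, arranged in rows with signed weights. Both the size and the error grow only by polylogarithmic factors. For an explicitly listed class such a table can be found in randomized polynomial time.

As a consequence we obtain a formula for the cost of summarizing all $k$-subsets of $d$ attributes in terms of the cost of summarizing one. For range queries with small error $\varepsilon$ on attributes with at least $1/\varepsilon$ values, it gives $\min\{d/\varepsilon^2,\ d^{(k+1)/2}/\varepsilon\}$ bits up to polylogarithmic factors. This can be polynomially less than both sampling and summarizing each subset separately.

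## 1 Introduction and notation

Mannila and Toivonen [14] proposed answering queries on binary data from a condensed representation. Jaroszewicz and Korzeń [7] carried this idea over to numerical data. They store supports of monomials in a few attributes, estimate supports of other functions by Taylor expansion, and fit nonlinear models from the estimates. Their definition allows any class of functions and any set of statistics. This raises the question of which statistics should be kept, and how many.

For binary itemsets of fixed length $k$ the answer is essentially known. One can keep a sample of rows, or keep all the answers, and Liberty, Mitzenmacher, Thaler and Ullman [13] proved that sampling is nearly optimal over a wide range of parameters. See also [3], and [4] for projections onto unrestricted sets of columns. For numerical data there are sharp results on particular classes in fixed dimension, such as [22], and general constructions of small subsets of rows [2, 9]. For wide tables, one can again sample, or summarize each small set of attributes separately, as in [6]. We know of no earlier tight bounds for range queries or smooth functions on all $k$-subsets of a wide numerical table.

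We answer the question for all classes of bounded functions of at most $k$ attributes, with $k$ fixed. Different sets of attributes may carry unrelated functions. The benchmark is the smallest data structure that works for every dataset and approximates all supports simultaneously. We match it up to polylogarithmic factors in size and in additive error.

The representation is a weighted table, made from the data by erasing cells (Theorems 2.3 and 2.4). Keeping whole rows can cost almost $d$ times more. The proof yields a description of the optimal size, which we evaluate in Section 4. Section 5 shows that, for sufficiently smooth functions and small error, polynomial supports combined with a sample attain this size in one pass.

Several tools are borrowed. Repeated halving is standard in discrepancy theory [2]. Combining it with $K$-convexity and contraction, after setting aside influential rows, follows Talagrand [21]. The passage from entropy to linear approximation is in the spirit of [19]. Our lower bound uses a mixed-norm inequality of the kind found in [1, 5]; related encodings of binary marginals appear in [13, 15]. The new step is a charging argument on individual cells. It shows that the cells which halving cannot discard can be used to encode information that every representation must retain.

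Let the attributes be numbered by $[d]=\{1,\dots,d\}$, where $d\ge k$. They take values in a finite set $\Omega\subset\mathbb R$ with $0\in\Omega$ and $|\Omega|\ge2$. A dataset $D$ is a nonempty list of *transactions* $t\in\Omega^d$, with repetitions treated as distinct elements. As in [7],
$$\operatorname{supp}_D(f)=\sum_{t\in D}f(t).$$
A *$k$-ary class* is a nonempty set $\mathcal F$ of functions $\Omega^d\to[-1,1]$, each depending on at most $k$ attributes. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line.

For $A\subseteq[d]$, let $t_A$ be $t$ with all attributes outside $A$ set to zero. Let $\mathcal J$ be the family of nonempty sets of at most $k$ attributes, so $|\mathcal J|\le d^k$. We use the anchored decomposition [11]
$$f=f(\mathbf 0)+\sum_{J\in\mathcal J}f_J,\qquad f_J(t)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}f(t_K).$$
The *component* $f_J$ depends only on the attributes in $J$, is bounded by $2^k$, and vanishes if one of them is zero. Hence
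$$f_J(t_A)=\mathbf 1[J\subseteq A]\,f_J(t).\tag{1.1}$$
If $f$ depends only on $I$, then $f_J=0$ unless $J\subseteq I$.

## 2 Approximating representations, sparse tables

In this section we define the benchmark and the representation that matches it.

**Definition 2.1.** An *approximating representation* for $\mathcal F$ with error $\varepsilon$ assigns a code to each dataset $D$. From the code alone, $\operatorname{supp}_D(f)/|D|$ can be recovered within $\varepsilon$ for every $f\in\mathcal F$. We write $\operatorname{bits}(\mathcal F,\varepsilon)$ for the binary logarithm of the least possible number of codes. □

No limit is placed on computation. Randomization does not help much either. If an $S$-bit scheme is correct for all $f$ at once with probability $2/3$, then $\operatorname{bits}(\mathcal F,2\varepsilon)\le S+1$. Indeed, take a maximal family of datasets whose normalized supports pairwise differ by more than $2\varepsilon$ on some $f$. Some outcome of the coins gives distinct codes to half of them, and the family itself is a set of codes with error $2\varepsilon$.

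Every probability distribution on $\Omega^d$ is a limit of datasets, and some code occurs infinitely often along the sequence. So a representation also encodes distributions, with the same error.

**Definition 2.2.** A *sparse table* for $D$ is a list of rows $z_j$ with real weights $w_j$, where $z_j=t_{A_j}$ for some $t\in D$ and some nonempty $A_j\subseteq[d]$. Its number of *cells* is $\sum_j|A_j|$. It estimates the support of $f$ by
$$|D|f(\mathbf 0)+\sum_jw_j\big(f(z_j)-f(\mathbf 0)\big).$$
It has *error* $\delta$ if this is within $\delta|D|$ of $\operatorname{supp}_D(f)$ for every $f\in\mathcal F$. □

The estimate is just the weighted support of $f$, once a zero row is added to make the weights sum to $|D|$. In what follows $n=|D|$ and $L=\ln(2nd/\varepsilon)$.

**Theorem 2.3.** *Let $\mathcal F$ be a $k$-ary class and $0<\varepsilon\le1/2$. Every dataset has a sparse table with error $CL^4\varepsilon$ and at most $CL^6\operatorname{bits}(\mathcal F,\varepsilon)$ cells.*

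The proof is given in Section 3. The table can also be found without knowing anything about the optimal representation.

**Theorem 2.4.** *Suppose in addition that $\mathcal F$ is a finite list of functions, each given with the attributes it uses. A randomized algorithm finds, with probability at least $2/3$, a sparse table with error $CL^4\varepsilon\sqrt{\ln(2|\mathcal F|)}$ and at most $CL^7\operatorname{bits}(\mathcal F,\varepsilon)$ cells. The number of arithmetic operations and function evaluations is polynomial in $n,d,|\mathcal F|$ and $1/\varepsilon$.*

The proof is in Appendix C. The next example shows why cells have to be erased.

**Example 2.5.** Let $\Omega=\{-1,0,1\}$ and let $\mathcal F$ consist of the $d$ coordinate functions. Then $\operatorname{bits}(\mathcal F,1/d)=O(d\log d)$. Let $D$ be the rows of a $d\times d$ Hadamard matrix. If weights $w_t$ on whole rows give error $1/(2\sqrt d)$, orthogonality implies $\sum_t(w_t-1)^2\le d/4$. So at least $3d/4$ rows, and $3d^2/4$ cells, must be kept. On the other hand, $d$ rows of one cell each give all supports exactly. ∎

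## 3 Bounding the size of representations through cell loads

We introduce a quantity which bounds the number of bits from below and the number of cells from above.

For a dataset $R$, a set $J\in\mathcal J$ and $a\in\mathbb R^R$, put
$$\|a\|_J=\sup_{f\in\mathcal F}\Big|\sum_{t\in R}a(t)f_J(t)\Big|.$$
For $s\in[0,1]^R$, let $B(s)=\{a:|a(t)|\le s(t)\text{ for all }t\}$. Let $m_J(R,s,\varepsilon)$ be the natural logarithm of the largest size of a subset of $B(s)$ whose pairwise distances in $\|\cdot\|_J$ exceed $\varepsilon|R|$. This number is either $0$ or at least $\ln2$.

**Definition 3.1.** A family $(s_J)_{J\in\mathcal J}$ of vectors in $[0,1]^R$ is *admissible* if each amount $s_J(t)^2$ can be charged to one cell $(t,i)$ with $i\in J$, so that the total charge, or *load*, of every cell is at most $2$. The *capacity* of $\mathcal F$ is
$$\Lambda(\mathcal F,\varepsilon)=\sup\sum_{J\in\mathcal J}m_J(R,s_J,\varepsilon),$$
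where the supremum is over all datasets $R$ and all admissible families. □

**Theorem 3.2.** *For every $k$-ary class and every $\varepsilon>0$,*
$$\Lambda(\mathcal F,C\varepsilon)\le C\ln(2d)\operatorname{bits}(\mathcal F,\varepsilon).$$

The proof is in Appendix A.

**Theorem 3.3.** *For every $k$-ary class and $0<\varepsilon\le1/2$, every dataset has a sparse table with error $CL^4\varepsilon$ and at most $CL^5\Lambda(\mathcal F,\varepsilon)$ cells. Its weights are at most $CL^4n$ in absolute value.*

Theorem 2.3 follows by applying Theorem 3.3 with the $C\varepsilon$ of Theorem 3.2 in place of $\varepsilon$. If that number exceeds $1/2$, the empty table suffices.

Let us now construct the table. Fix $D$ and $\varepsilon$, and write $\Lambda=\Lambda(\mathcal F,\varepsilon)$. On $\mathbb R^D$ define the norm
$$\|a\|_J^+=\|a\|_J+\varepsilon\|a\|_1,$$
and let $W_J$ be the unit ball of its dual norm. Then $W_J$ contains $(f_J(t))_{t\in D}$ for every $f\in\mathcal F$, and the coordinates of its members are bounded by $2^k+1$. Vectors indexed by a sublist of $D$ are extended by zeros.

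We need two lemmas, both proved in Appendix B. The first bounds the effect of a random halving on the components belonging to $J$. The load it requires is paid for by entropy.

**Lemma 3.4.** *Let $U\subseteq R\subseteq D$ and $J\in\mathcal J$. There is $s\in[0,1]^R$, vanishing outside $U$, with*
$$\sum_ts(t)^2\le6\,m_J(R,s,\varepsilon)$$
*and the following property. For each $V\subseteq U$, uniformly random signs $\sigma\in\{-1,1\}^R$ satisfy*
$$\Big|\sum_{t\in V}\sigma_tg(t)\Big|\le CL^3\varepsilon|R|+C\sqrt L\sum_{t\in R}s(t)|g(t)|\quad\text{for all }g\in W_J\tag{3.1}$$
*with probability at least $1-(2nd)^{-k-3}$.*

The second lemma shows that a few transactions control the last sum.

**Lemma 3.5.** *Let $(s_J)$ be admissible on $R\subseteq D$. There are sets $P_J\subseteq R$ with $\sum_J|P_J|\le CL^4\Lambda$ such that every $g\in W_J$ vanishing on $P_J$ satisfies*
$$\sum_{t\in R}s_J(t)|g(t)|\le CL^2\varepsilon|R|.\tag{3.2}$$

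The construction is shown in Figure 1.

```
Input:  dataset D, class F, accuracy ε
Output: sparse table Z

 1: R ← D;  w ← 1;  Z ← empty table;  P*_J ← ∅ for all J
 2: while R is not empty do
 3:     set the load of every cell of R to 0
 4:     for all J do
 5:         U_J ← {t ∈ R : some cell (t,i), i ∈ J, has load < 1}
 6:         s_J ← the vector of Lemma 3.4 for U = U_J
 7:         for each t ∈ U_J, charge s_J(t)² to one such cell
 8:     end for
 9:     A(t) ← {i : cell (t,i) has load ≥ 1}, for each t ∈ R
10:     V_J ← {t ∈ R : J is not contained in A(t)}, for each J
11:     choose signs σ with sum ≤ 0 satisfying (3.1) for all V_J, s_J
12:     for each t with A(t) ≠ ∅, add t_A(t) to Z with weight −w·σ_t
13:     add the set P_J of Lemma 3.5 to P*_J, for each J
14:     R ← {t ∈ R : σ_t = 1};  w ← 2w
15: end while
16: for each J, add correction rows made from P*_J
```

Figure 1: The `SparseTable` algorithm

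*Proof of Theorem 3.3.* Consider one round. A cell is charged only while its load is below $1$, and each charge is at most $1$. So $(s_J)$ is admissible, and
$$\sum_t|A(t)|\le\sum_J\sum_ts_J(t)^2\le6\sum_Jm_J(R,s_J,\varepsilon)\le6\Lambda.\tag{3.3}$$
Loads never decrease, so $V_J\subseteq U_J$. By a union bound, some $\sigma$ satisfies (3.1) for all $J$. Then $-\sigma$ does too, so step 11 can be carried out.

Index the rounds by $l=0,1,\dots$. We have $2^l|R_l|\le n$, so there are at most $1+\log_2n$ rounds. For any function $h$,
$$2^l\sum_{t\in R_l}h(t)-2^{l+1}\sum_{t\in R_{l+1}}h(t)=-2^l\sum_{t\in R_l}\sigma^l_th(t).$$
Sum this over $l$ with $h=f_J$, and apply (1.1) to the rows added in step 12. Before step 16, the true support of $f$ minus its estimate is therefore
$$\sum_J\langle u_J,f_J\rangle,\qquad\text{where}\quad u_J(t)=-\sum_{l:\ t\in V_{J,l}}2^l\sigma_t^l .$$

Let $g\in W_J$ vanish on $P_J^*$. By (3.1) and (3.2), each round contributes at most $CL^3\varepsilon n$ to $|\langle u_J,g\rangle|$. Now the distance from a vector to a subspace equals its largest pairing with a functional in the dual unit ball that annihilates the subspace. Hence there is a vector $v_J$, supported on $P_J^*$, with
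$$\|u_J-v_J\|_J^+\le CL^4\varepsilon n.\tag{3.4}$$

In step 16, for each $t\in P_J^*$ and each nonempty $K\subseteq J$, add the row $t_K$ with weight $(-1)^{|J\setminus K|}v_J(t)$. These rows add exactly $\langle v_J,f_J\rangle$ to the estimate. The remaining difference is $\sum_J\langle u_J-v_J,f_J\rangle$. It has at most $2^k$ nonzero terms, so (3.4) gives the error bound.

The bound on cells follows from (3.3) and Lemma 3.5, summed over the rounds. Finally, $\|u_J\|_1\le CLn$, and (3.4) gives $\|u_J-v_J\|_1\le CL^4n$. This bounds the weights. ∎

A table can be written down with few bits per cell, so Theorem 3.2 has a converse.

**Corollary 3.6.** *For every $k$-ary class and $\varepsilon>0$, with $\kappa_0=C\ln^6\big(d|\Omega|(2+1/\varepsilon)\big)$,*
$$\operatorname{bits}(\mathcal F,\kappa_0\varepsilon)\le\kappa_0\,\Lambda(\mathcal F,\varepsilon).$$

*Proof.* The left side is zero if $\varepsilon>1/2$. Otherwise, by Hoeffding's inequality, some sample of $n\le C\varepsilon^{-2}|\Omega|^{2k}\ln(d|\Omega|)$ transactions matches every entry of every $k$-way marginal within $\varepsilon|\Omega|^{-k}$. It therefore preserves normalized supports within $\varepsilon$.

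Apply Theorem 3.3 to this sample, for which $L\le C\ln(d|\Omega|/\varepsilon)$. By construction the table has polynomially many rows in $n$ and $d$. Rounding each $w_j/n$ to $CL$ bits thus adds error at most $\varepsilon$. Each cell, with its position, also takes at most $CL$ bits. ∎

## 4 Applications

We now consider the usual situation in which the same functions may be applied to any attributes. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(d|\Omega|/\varepsilon)$.

**From one set of attributes to all.** Let $\mathcal G$ be a nonempty class of functions $\Omega^k\to[-1,1]$. Let $\mathcal G^{(d)}$ consist of all functions $g(t_{i_1},\dots,t_{i_k})$ with $g\in\mathcal G$ and distinct $i_1,\dots,i_k\in[d]$. For $1\le r\le k$, let
$$\mathcal G_r=\{f_{[r]}:f\in\mathcal G^{(k)}\},\qquad H_r(\delta)=\operatorname{bits}(\mathcal G_r,\delta),$$
where the datasets defining $H_r$ have only $r$ attributes. For every $r$-set $J$, the nonzero $J$-components of $\mathcal G^{(d)}$ are exactly the nonzero members of $\mathcal G_r$, applied to $J$.

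**Theorem 4.1.** *Let $\varepsilon>0$ and $\kappa=C\ln^7\big(d|\Omega|(2+1/\varepsilon)\big)$, and define*
$$\Phi(\varepsilon)=d\cdot\max_{1\le r\le k}\ \sup_{1\le N\le d^{r-1}}N\,H_r(\varepsilon\sqrt N).$$
*Then*
$$\operatorname{bits}(\mathcal G^{(d)},\kappa\varepsilon)\le\kappa\,\Phi(\varepsilon)\qquad\text{and}\qquad\Phi(\kappa\varepsilon)\le\kappa\operatorname{bits}(\mathcal G^{(d)},\varepsilon).$$

*Proof.* Take an admissible family on $R$ and put $\rho_J^2=\sum_ts_J(t)^2/|R|$. Summing the loads gives $\sum_J\rho_J^2\le2d$. Fix $J$ of size $r$, and let $\rho^2=\max\{\rho_J^2,d^{1-r}\}$.

Each $a\in B(s_J)$ has $\|a\|_1\le\rho|R|$. Members of $\mathcal G_r$ vanish at the zero row, so by adding mass there we can make $a$ act on them as $\rho|R|(\mu_+-\mu_-)$, for two distributions $\mu_\pm$ on $\Omega^r$. Encode both with error $\varepsilon/\rho$. Vectors with the same pair of codes are within $4\varepsilon|R|$ of each other. Taking $N=\rho^{-2}$ in the definition of $\Phi$, we get
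$$m_J(R,s_J,4\varepsilon)\le2H_r(\varepsilon/\rho)\le\frac{2\Phi(\varepsilon)}d\,(\rho_J^2+d^{1-r}).$$
Summing over $J$ gives $\Lambda(\mathcal G^{(d)},4\varepsilon)\le2(k+2)\Phi(\varepsilon)$. Corollary 3.6 yields the first inequality.

For the second, fix $r$ and $N$, a dataset $R$ with $r$ attributes, and $s\in[0,1]^R$. Replace each attribute by a block of $\lfloor d/r\rfloor$ copies, and fill any remaining attributes with zeros. For each $i$ in the first block, choose $\min\{\lfloor N\rfloor,\lfloor d/r\rfloor^{r-1}\}\ge cN$ sets $J$ that contain $i$ and consist of one attribute from each block. Give them $s_J=s/\sqrt N$, charged to attribute $i$, and let all other $s_J$ be zero.

This family is admissible. Shrinking a box by $\sqrt N$ has the same effect as enlarging the packing distance by $\sqrt N$. Hence, for every $\varepsilon>0$,
$$\Lambda(\mathcal G^{(d)},\varepsilon)\ge c\,dN\,\Lambda(\mathcal G_r,\varepsilon\sqrt N).$$
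Use this with $C\varepsilon$ in place of $\varepsilon$. Apply Theorem 3.2 on the left, and Corollary 3.6 for the class $2^{-k}\mathcal G_r$ on the right. ∎

The term with $r=k$ and $N=d^{k-1}$ equals $d^kH_k(\varepsilon d^{(k-1)/2})$. When it dominates, all $k$-sets together can be represented with error $\varepsilon$ for about the price of representing them separately with an error $d^{(k-1)/2}$ times larger.

**Ranges and smooth functions.** Supports of boxes are the statistics behind quantitative association rules [20]. Smooth functions are the setting of [7]. From here on, constants may also depend on the smoothness $\alpha$.

**Corollary 4.2.** *Let $0<\varepsilon\le c$.*

*(a) If $\mathcal G$ consists of the indicators of all products of $k$ closed intervals, and $|\Omega|\ge1/\varepsilon$, then*
$$\operatorname{bits}(\mathcal G^{(d)},\varepsilon)=\tilde\Theta\big(\min\{d\varepsilon^{-2},\ d^{(k+1)/2}\varepsilon^{-1}\}\big).$$

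*(b) Let $\mathcal G$ be the unit ball of the Hölder space $C^\alpha([-1,1]^k)$, $\alpha>0$, restricted to the grid $\Omega=\{j/Q:|j|\le Q\}$ with an integer $Q\ge\varepsilon^{-1/\alpha}$. With $p=k/\alpha$,*
$$\operatorname{bits}(\mathcal G^{(d)},\varepsilon)=\begin{cases}\tilde\Theta\big(\min\{d\varepsilon^{-2},\ d^{\,k-p(k-1)/2}\varepsilon^{-p}\}\big)&\text{if }p\le2,\\[2pt]\tilde\Theta(d\varepsilon^{-p})&\text{if }p\ge2.\end{cases}$$

*Proof.* Put $p=1$ in (a). We first show that $H_r(\delta)\le\delta^{-p}\operatorname{polylog}(|\Omega|/\delta)$ for $\delta\le1$, and that $H_k(\delta)\ge c\delta^{-p}$ for $\varepsilon\le\delta\le c$.

In (a), a component is a signed sum of at most $2^k$ box indicators. Let $b=1+\lceil\log_2|\Omega|\rceil$. A box is a disjoint union of at most $(2b)^r$ dyadic boxes, and a point lies in at most $b^r$ dyadic boxes. So it suffices to store rounded frequencies of the $O(b^{2r}/\delta)$ dyadic boxes with frequency at least $c\delta/b^r$. For the lower bound, take an even number $m\asymp1/\delta$, $m<1/\delta$, of points with nonzero coordinates. The indicator of each belongs to $\mathcal G_k$. The datasets consisting of half of these points all need different codes.

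In (b), Jackson's theorem approximates a component within $Cq^{-\alpha}$ by a polynomial of degree at most $q$ in each variable. Its coefficients in the basis of products of Chebyshev polynomials are at most $C$. Take $q\asymp\delta^{-1/\alpha}$ and store the means of these $(q+1)^r$ products within $c\delta q^{-r}$.

For the lower bound, take an even number $m\asymp q^k$ of grid points, at distance at least $1/q$ from each other and from the coordinate hyperplanes. Every signed sum of disjoint smooth bumps of radius $1/(2q)$ and height $cq^{-\alpha}$ around them belongs to $\mathcal G_k$. There are $2^{cm}$ subsets of size $m/2$ with pairwise symmetric differences at least $m/4$. As datasets they need different codes when $q$ is a small constant times $\delta^{-1/\alpha}$.

Now apply Theorem 4.1. We have $N(\varepsilon\sqrt N)^{-p}=\varepsilon^{-p}N^{1-p/2}$, and $H_r(\delta)=0$ for $\delta\ge2^k$. So the best choice is $N=1$ if $p\ge2$, and $N\asymp\min\{d^{k-1},\varepsilon^{-2}\}$ if $p\le2$. This proves the upper bounds, and the lower bounds when $\kappa\varepsilon\le c$.

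If $\kappa\varepsilon>c$, the claimed size is $\tilde\Theta(d)$. Choose $g\in\mathcal G$ and $z$ with $|g(z)-g(\mathbf 0)|>2\varepsilon$. Set each of $\lfloor d/k\rfloor$ disjoint groups of attributes to $z$ or to $\mathbf 0$. This gives $2^{\lfloor d/k\rfloor}$ one-row datasets that need different codes. ∎

For instance, take rectangles on all pairs of attributes, with $\varepsilon=1/d$ and $|\Omega|\ge d$. A uniform sample uses about $d^3$ bits, and so do optimal separate summaries of the pairs. The true optimum is $\tilde\Theta(d^{5/2})$.

## 5 Application to data streams

For smooth functions, a small change to the method of [7] reaches the optimal size in one pass. We replace Taylor polynomials by uniform approximations, and we estimate the support of the remainder from a sample. This is the classical control variate method of numerical integration [16], and a related use of precomputed aggregates appears in [8]. Here one sample serves all sets of attributes, and Corollary 4.2 shows that no other representation is much smaller.

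Let $\mathcal G$ be the Hölder ball of Corollary 4.2(b). For $g\in\mathcal G$, let $g_q$ be a polynomial of degree at most $q$ in each variable with $\|g-g_q\|_\infty\le Cq^{-\alpha}$. Set
$$q=\big\lceil(\varepsilon d^{(k-1)/2})^{-1/\alpha}\big\rceil,\qquad n'=\lceil d^{k-1}q^k\ln(2d)\rceil.$$
Maintain the supports of all products of Chebyshev polynomials of degree at most $q$ in at most $k$ attributes. Also maintain a list $D'$ of $n'$ independent uniform transactions by reservoir sampling.

**Theorem 5.1.** *Let $\alpha>k/2$, $p=k/\alpha$ and $\varepsilon\le d^{-(k-1)/2}$. The above summary holds $O(d^{\,k-p(k-1)/2}\varepsilon^{-p}\ln(2d))$ numbers. For any fixed stream $D$ of $n$ transactions, with probability at least $2/3$, the estimate*
$$\operatorname{supp}_D(g_q)+\frac n{n'}\operatorname{supp}_{D'}(g-g_q)$$
*is within $C\varepsilon n$ of $\operatorname{supp}_D(g)$, for all $g\in\mathcal G$ and all choices of $k$ attributes.*

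*Proof.* The summary holds $O(d^kq^k+dn')$ numbers, as claimed.

Fix $k$ attributes and $j\ge1$. Let $Y$ be the largest absolute difference between the means on $D'$ and on $D$ of a polynomial bounded by $1$ with degree at most $2^jq$ in each of these attributes. Such polynomials lie in the unit ball of a subspace of $L_2(D)$, with the uniform probability measure, of dimension at most $(2^{j+1}q)^k$. Expanding in an orthonormal basis gives $\mathbb EY^2\le(2^{j+1}q)^k/n'$.

By McDiarmid's inequality, $\Pr(Y>\mathbb EY+u)\le e^{-n'u^2/2}$. Take $u=C\sqrt{(j+\ln(2d))/n'}$ and a union bound. With probability at least $2/3$, we have $Y\le C2^{jk/2}d^{-(k-1)/2}$ for all $j$ and all choices of attributes. Since $g-g_q=\sum_{j\ge1}(g_{2^jq}-g_{2^{j-1}q})$, the normalized error is at most
$$C\sum_{j\ge1}(2^jq)^{-\alpha}\,2^{jk/2}d^{-(k-1)/2}\le Cq^{-\alpha}d^{-(k-1)/2}\le C\varepsilon.\qquad∎$$

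Each increment of a counter may be rounded to a multiple of $\varepsilon q^{-k}$, so every stored number has logarithmic length.

## 6 Discussion and Future Research

For bounded functions of a fixed number of attributes, sparse tables match arbitrary data structures up to polylogarithmic factors in size and error. The capacity $\Lambda$ describes the optimal size to the same precision. Since all supports are approximated simultaneously, the table can be used to fit models. If every candidate loss lies in $\mathcal F$ or its convex hull, minimizing the loss on a table with error $\delta$ gives an average loss within $2\delta$ of the best on $D$. The choice of attributes may be part of the minimization.

A bound on the number of attributes per function cannot be dropped. On binary data, the product of all $d$ attributes needs only $O(\log(1/\varepsilon))$ bits, but it vanishes on every row with fewer than $d$ cells.

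The logarithmic factors are large, and we have made no experiments. We do not know whether the factor $L^4$ in the error can be replaced by a constant, or what the best dependence on $k$ is. Our benchmark is the worst case over datasets. A comparison with the best representation for a restricted family of datasets remains open.

## A Proof of Theorem 3.2

We first show that, by erasing cells of one transaction, all its components can be given independently chosen coefficients, as long as the loads are bounded.

**Lemma A.1.** *Let $(a_J)_{J\in\mathcal J}$ be real numbers. Suppose each $a_J^2$ can be charged to an element of $J$ so that no element receives more than $2$. Then there is $\nu:2^{[d]}\to\mathbb R$ with*
$$\sum_A|\nu(A)|\le C,\qquad\sum_A\nu(A)=0,\qquad\sum_{A\supseteq J}\nu(A)=a_J\quad(J\in\mathcal J).$$

*Proof.* Let $\pi(x)=b_\emptyset+\sum_{J\in\mathcal J}b_J\prod_{i\in J}x_i$ be bounded by $1$ on $\{0,1\}^d$. By the Hahn–Banach theorem, it suffices to show that $|\sum_Ja_Jb_J|\le C$.

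By multilinearity, $|\pi|\le1$ on $[0,1]^d$. For $z\in[-2,2]^d$, the polynomial $\theta\mapsto\pi\big(\tfrac{1-\theta}2\mathbf 1+\theta z\big)$ has degree at most $k$ and is bounded by $1$ on $[0,1/5]$. All norms on univariate polynomials of degree at most $k$ are equivalent, so $|\pi(z)|\le C$.

For $z,y\in\{-1,1\}^d$, the same equivalence now bounds the derivative of $\theta\mapsto\pi(z+\theta y)$ at zero. Choosing the signs $y$ suitably gives $\sum_i|\partial_i\pi(z)|\le C$.

A polynomial $h$ of degree at most $k$ satisfies $\|h\|_2\le3^k\|h\|_1$ under the uniform measure on $\{-1,1\}^d$ [17, Chapter 9]. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\Big|\sum_Ja_Jb_J\Big|\le\sqrt2\sum_i\Big(\sum_{J\ni i}b_J^2\Big)^{1/2}=\sqrt2\sum_i\|\partial_i\pi\|_2\le C\,\mathbb E_z\sum_i|\partial_i\pi(z)|\le C.\qquad∎$$

*Proof of Theorem 3.2.* Let $S=\operatorname{bits}(\mathcal F,\varepsilon)$. Choose sets $A_1,\dots,A_u$, with $u\le C\ln(2d)$, such that whenever $K\subseteq I$ and $|I|\le k$, some $A_j\cap I$ equals $K$. Uniformly random sets work, by a union bound.

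Give a distribution $\mu$ an *extended code*, consisting of the optimal codes of its $u$ images under the maps $t\mapsto t_{A_j}$. If $f$ depends only on $I$ and $K\subseteq I$, then $f(t_K)=f(t_{A_j})$ for a suitable $j$. So the extended code determines the mean of every component $f_J$ within $2^k\varepsilon$. There are at most $2^{uS}$ extended codes.

Fix $R$ and an admissible family, and choose any $a_J\in B(s_J)$ for each $J$. For each $t\in R$, let $\nu_t$ be given by Lemma A.1 for the numbers $a_J(t)$. Place mass $\nu_t(A)$ on $t_A$, for all $t$ and $A$. By (1.1), the integral of $f_J$ against the resulting signed measure is $\sum_ta_J(t)f_J(t)$.

This measure has total mass zero and total variation at most $C_1|R|$, where $C_1$ is the constant of the lemma. After adding equal masses at $\mathbf 0$ to its positive and negative parts, we can write it as $C_1|R|(\mu_+-\mu_-)$ for distributions $\mu_\pm$. If two choices $(a_J)$ and $(a'_J)$ lead to the same pair of extended codes, then
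$$\|a_J-a'_J\|_J\le2^{k+2}C_1\varepsilon|R|\quad\text{for every }J.$$
Let each $a_J$ range over a largest subset of $B(s_J)$ with pairwise distances above this bound. All the resulting choices have different pairs of codes. Hence $\sum_Jm_J(R,s_J,2^{k+2}C_1\varepsilon)\le2uS\ln2$. ∎

## B Proofs of Lemmas 3.4 and 3.5

Throughout, $\sigma$ is uniform on $\{-1,1\}^R$. We use three standard inequalities.

* **Pisier's inequality** [18]. If $h(\sigma)$ takes values in an $N$-dimensional normed space, its linear part $\sum_t\sigma_t\,\mathbb E[\sigma_th]$ has $L_2$ norm at most $C\ln(2N)$ times that of $h$.
* **Kahane's inequality** [10], [12, Chapter 4]. For vectors $x_t$ in a normed space and $r\ge1$, the $L_r$ norm of $\|\sum_t\sigma_tx_t\|$ is at most $C\sqrt r$ times its mean.
* **Contraction** [12, Chapter 4]. For a bounded set $T\subset\mathbb R^R$ and a bounded function $h$ on it,
$$\mathbb E\sup_{x\in T}\Big(h(x)-\sum_t\sigma_t|x_t|\Big)\le\mathbb E\sup_{x\in T}\Big(h(x)+\sum_t\sigma_tx_t\Big).$$

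To check this form of contraction, change one coordinate at a time and absorb the others into $h$. Averaging over $\sigma_t$ gives $\frac12\sup_{x,x'}\big(h(x)+h(x')+|x'_t|-|x_t|\big)$ on the left and $\frac12\sup_{x,x'}\big(h(x)+h(x')+|x_t-x'_t|\big)$ on the right.

Write $\|\cdot\|$ for $\|\cdot\|_J^+$. A largest packing is also a covering, and $B(s)$ has $\ell_1$ diameter at most $2|R|$. Therefore:
$$B(s)\text{ is covered by }e^{m_J(R,s,\varepsilon)}\text{ balls of radius }3\varepsilon|R|\text{ in }\|\cdot\|.\tag{B.1}$$
Put $\lambda=\sqrt{2\ln(2n/\varepsilon^2)}\le2\sqrt L$. By Hoeffding's inequality, for any matrix $M$ with at most $n$ rows $M_t$,
$$\Pr\big(|(M\sigma)_t|>\lambda\|M_t\|_2\text{ for some }t\big)\le\varepsilon^2.\tag{B.2}$$

The next lemma turns an arbitrary code into a linear map of small trace.

**Lemma B.1.** *Let $M$ be an $R\times R$ matrix. Suppose $y(\sigma)\in\mathbb R^R$ takes at most $e^m$ values and $\mathbb E\|M\sigma-y\|^2\le\delta^2$. Then there is a symmetric matrix $\Gamma$ with*
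$$0\preceq\Gamma\preceq I,\qquad\operatorname{tr}\Gamma\le2m,\qquad\mathbb E\|M(I-\Gamma)\sigma\|\le CL\delta.$$

*Proof.* Let $\hat\sigma=\mathbb E[\sigma\mid y]$ and $\Gamma=\mathbb E\hat\sigma\hat\sigma^T=\mathbb E\hat\sigma\sigma^T$. Jensen's inequality gives $0\preceq\Gamma\preceq I$. By Pinsker's inequality and the independence of the signs, with mutual information measured in nats,
$$\operatorname{tr}\Gamma=\sum_t\mathbb E\hat\sigma_t^2\le2\sum_t\mathrm I(\sigma_t;y)\le2\,\mathrm I(\sigma;y)\le2m.$$
Since $M\hat\sigma-y=\mathbb E[M\sigma-y\mid y]$, the function $M\sigma-M\hat\sigma$ has $L_2$ norm at most $2\delta$. Its linear part is $M(I-\Gamma)\sigma$, so Pisier's inequality completes the proof. ∎

*Proof of Lemma 3.4.* Start with $M=M^0$, the coordinate projection onto $U$. The matrix $M$ will always have operator norm at most $1$ and zero rows outside $U$. Put
$$s(t)=\|M_t\|_2,\qquad\tau=\sum_ts(t)^2=\|M\|_F^2,\qquad m=m_J(R,s,\varepsilon).$$
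If $\tau\le6m$, stop.

Otherwise, clip each coordinate of $M\sigma$ so that the result lies in $\lambda B(s)$. Let $y$ be the nearest centre of the covering (B.1) scaled by $\lambda$. By (B.2), clipping changes the vector with probability at most $\varepsilon^2$, and then by at most $C\|M\sigma\|_1\le C|R|$ in norm. So Lemma B.1 applies with $\delta=C\sqrt L\,\varepsilon|R|$. Replace $M$ by $M\Gamma$ and repeat.

The new value of $\tau$ is at most $\operatorname{tr}\Gamma^2\le2m<\tau/2$. If $\tau\le4$ and we do not stop, then $m<\ln2$. In that case $m=0$, the next matrix is zero, and the process stops. Thus there are at most $1+\log_2n$ replacements, and the final matrix satisfies
$$\mathbb E\|(M^0-M)\sigma\|\le CL^{5/2}\varepsilon|R|.$$

Let $V\subseteq U$, and let $\sigma'$ agree with $\sigma$ on $V$ and vanish elsewhere. By Jensen's inequality the same bound holds for $(M^0-M)\sigma'=\sigma'-M\sigma'$. Use Kahane's inequality with $r=(k+4)L$ followed by Markov's inequality, and apply Hoeffding's inequality to each coordinate of $M\sigma'$. With the required probability,
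$$\|\sigma'-M\sigma'\|\le CL^3\varepsilon|R|\qquad\text{and}\qquad|(M\sigma')_t|\le C\sqrt L\,s(t)\text{ for all }t.$$
Pairing $\sigma'=(\sigma'-M\sigma')+M\sigma'$ with $g\in W_J$ gives (3.1). ∎

*Proof of Lemma 3.5.* Set $\ell=\lceil\log_2(4n)\rceil$, $\gamma=1/(2\ell)$ and $\eta=\gamma^2/\lambda^2\ge cL^{-3}$. Let $T_0=R$. For $l<\ell$, draw fresh signs $\sigma$ on $T_l$ and let $T_{l+1}=\{t\in T_l:\sigma_t=1\}$.

Put $m_{J,l}=m_J(T_l,s_J|_{T_l},\varepsilon)$, or zero if $T_l$ is empty. An admissible family stays admissible on a sublist, so for every outcome and every $l$,
$$\sum_Jm_{J,l}\le\Lambda.\tag{B.3}$$

Fix $J$, write $s=s_J$, and condition on $T_l$. Apply (B.1) and Lemma B.1 to $M=\operatorname{diag}(s|_{T_l})$. We obtain $\Gamma$ with $\operatorname{tr}\Gamma\le2m_{J,l}$ and $\mathbb E\|M(I-\Gamma)\sigma\|\le CL\varepsilon|T_l|$. Let
$$P_{J,l}=\{t\in T_l:\Gamma_{tt}>\eta\},\qquad\text{so that}\qquad|P_{J,l}|\le2m_{J,l}/\eta.$$
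For $t\notin P_{J,l}$ we have $\|\Gamma_t\|_2^2\le\Gamma_{tt}\le\eta$. By (B.2), except with probability $\varepsilon^2$, all these $t$ satisfy $|(\Gamma\sigma)_t|\le\gamma$. In that case every $g\in W_J$ vanishing on $P_{J,l}$ satisfies
$$\sum_{t\in T_l}\sigma_ts(t)g(t)-\gamma\sum_{t\in T_l}s(t)|g(t)|\le\|M(I-\Gamma)\sigma\|.$$
In every case the left side is at most $C|T_l|$. So its supremum over these $g$ has expectation at most $CL\varepsilon|T_l|$. By contraction, the same bound holds for the expectation of
$$Y_l=\sup_g\Big(-\sum_{t\in T_l}\sigma_ts(t)|g(t)|-\gamma\sum_{t\in T_l}s(t)|g(t)|\Big)\ge0,$$
with the supremum over the same set. Removing the conditioning gives $\mathbb E\,2^lY_l\le CL\varepsilon|R|$.

Let $P_J=\bigcup_{l<\ell}P_{J,l}$. For $g\in W_J$ vanishing on $P_J$, put $\beta_l=2^l\sum_{t\in T_l}s(t)|g(t)|$. Then
$$\beta_l-\beta_{l+1}=-2^l\sum_{t\in T_l}\sigma_ts(t)|g(t)|\le\gamma\beta_l+2^lY_l.$$
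Since $(1-\gamma)^\ell\ge1/2$, iteration gives $\beta_0\le2\big(\beta_\ell+\sum_{l<\ell}2^lY_l\big)$.

Each of the following events has probability at most $1/4$:

1. $T_\ell$ is nonempty.
2. $\sum_l2^lY_l$ exceeds four times its expectation.
3. $|P_J|$ exceeds $(8/\eta)\sum_l\mathbb E\,m_{J,l}$.

Choose an outcome avoiding all three, separately for each $J$. Avoiding the first two gives (3.2). Avoiding the third, together with (B.3), gives $\sum_J|P_J|\le8\ell\Lambda/\eta\le CL^4\Lambda$. ∎

## C Proof of Theorem 2.4

The matrices $\Gamma$ in Appendix B came from coverings. We show that convex programming finds equally useful ones.

*Proof.* In each use of Lemma B.1, the matrix $M$ is known and has operator norm at most $1$. The bound $\Delta=CL\delta\ge\varepsilon|R|$ is also explicit. Consider the program
$$\text{minimize }\operatorname{tr}\Gamma\quad\text{subject to}\quad0\preceq\Gamma\preceq I,\qquad\|(I-\Gamma)M^Tf_J\|_2\le\sqrt2\,\Delta\quad(f\in\mathcal F).$$
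By Khintchine's inequality $\|h\|_2\le\sqrt2\,\mathbb E|\langle\sigma,h\rangle|$, the matrix of Lemma B.1 is feasible. So the optimum is at most $2m$. Conversely, the bound on a maximum of subgaussian variables shows that every feasible matrix satisfies
$$\mathbb E\|M(I-\Gamma)\sigma\|_J^+\le C\Delta\sqrt{\ln(2|\mathcal F|)}.$$
The feasible set contains a ball of inverse polynomial radius around $(1-\theta)I$, for an inverse polynomial $\theta$. The ellipsoid method therefore finds, in polynomial time, a feasible matrix with trace at most $2m+\eta/2$.

In Lemma 3.4, first test whether $\Gamma=0$ is feasible. If so, set $M=0$ and stop. If not, then $m\ge\ln2$, and the computed matrix has trace at most $3m$. Stop if $\tau\le4$ or $\operatorname{tr}\Gamma\ge\tau/2$, since either condition implies $\tau\le6m$. Otherwise replace $M$ by $M\Gamma$, which at least halves $\tau$. The value of $m$ is never needed.

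In Lemma 3.5, the computed matrix gives $|P_{J,l}|\le3m_{J,l}/\eta$. This holds also when $m_{J,l}=0$, because the trace is then below $\eta$. Instead of selecting an outcome, make $CL$ independent runs and take the union of the sets $P_J$. Each run avoids events 1 and 2 with probability at least $1/2$, and enlarging $P_J$ preserves (3.2). So (3.2), with the extra factor $\sqrt{\ln(2|\mathcal F|)}$, holds for all $J$ in all rounds with probability at least $15/16$. The expected total size of the sets is at most $CL^6\Lambda$, and by Markov's inequality this is exceeded sixteenfold with probability at most $1/16$.

In step 11 of Figure 1, draw random signs and negate them if their sum is positive. They satisfy (3.1), with the same extra factor in its first term, for all $J$ in all rounds with probability at least $15/16$. In step 16, minimizing $\|u_J-v_J\|_J^+$ over vectors supported on $P_J^*$ is a linear program.

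The proof of Theorem 3.3 now gives error $CL^4\varepsilon\sqrt{\ln(2|\mathcal F|)}$ and at most $CL^6\Lambda$ cells, with probability at least $13/16$. Running the algorithm with $C\varepsilon$ in place of $\varepsilon$ and applying Theorem 3.2, as for Theorem 2.3, completes the proof. ∎
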